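# Curve strategies are optimal for a two-dimensional insurance risk process with log-convex claim density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two branches of an insurance company share every claim of a compound Poisson process in fixed proportions, and pay dividends until one of them is ruined. Azcue, Muler and Palmowski characterized the optimal value function as a viscosity solution. They left open the form of the optimal strategy when the branches receive different premiums per unit of claim. We determine it when the claim density is log-convex, for instance exponential or Pareto. The value function is then a continuously differentiable solution of the Hamilton–Jacobi–Bellman equation, and the optimal strategy is unique. It either pays out everything at once, or reflects the surplus at two monotone curves that meet at a single point. An explicit test decides whether this point lies on the line of simultaneous ruin.

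## 1. Introduction

De Finetti [9] proposed to value an insurance portfolio by the largest expected discounted amount of dividends that it can pay before ruin. For a compound Poisson surplus, Gerber [10] proved that a band strategy attains this amount, and Azcue and Muler [4] showed that a single barrier does not always suffice. A barrier is optimal if the claim density is completely monotone (Loeffen [14]) or log-convex (Kyprianou, Rivero and Song [13]), and more generally if the tail is log-convex (Loeffen and Renaud [15]).

Much less is known for several portfolios. Albrecher, Azcue and Muler [1] introduced *curve strategies* as the planar counterpart of barriers, for two collaborating companies, and found an optimal one in a numerical example. Gu, Steffensen and Zheng [12] and Grandits [11] treat diffusion versions of that model. For general multidimensional compound Poisson surpluses, Azcue and Muler [5] obtain a viscosity characterization and a convergent numerical scheme.

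We study two branches that pay the proportions $b_1,b_2$ of each claim and collect premiums at rates $c_1,c_2$, a model introduced by Avram, Palmowski and Pistorius [3]. Czarna and Palmowski [7] evaluated particular dividend strategies for it. Azcue, Muler and Palmowski [6] proved that the optimal value function $V$ is a viscosity solution, and the smallest viscosity supersolution, of the Hamilton–Jacobi–Bellman (HJB) equation. Strietzel and Heinrich [16] obtained analogous results when ruin of both branches is required.

If $c_1/b_1=c_2/b_2$, the problem is reduced in [6] to one dimension. If $c_1/b_1>c_2/b_2$, it is shown there that the first branch should immediately pay whatever takes the surplus into $\{x_1/b_1\le x_2/b_2\}$. Inside this set, the existence and the form of an optimal strategy are left open and explored numerically. We know of no later work that determines this form.

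In this paper we assume that $c_1/b_1>c_2/b_2$ and that the claim density is log-convex. Proposition 3.5 and Theorem 4.7 show that $V$ is a $C^1$ solution of the HJB equation and that the optimal strategy is unique. Under an explicit inequality between the parameters, this strategy pays everything at once. Otherwise it is a curve strategy with two continuous monotone boundaries and one corner. This is a two-dimensional counterpart of the barrier theorem of [13] for compound Poisson claims. Theorem 5.1 gives a necessary and sufficient condition for the corner to lie on the line $\mathcal M=\{x_1/b_1=x_2/b_2\}$, and in that case a closed formula for $V$ on $\mathcal M$. In general the curves are defined through $V$, and we do not give a closed formula for them.

Several of our tools are classical. The reduction to a deterministic problem between claims is described in Davis [8]. Supermodularity is a familiar source of monotone switching curves; see Topkis [18] and Veatch and Wein [19]. We compare a value function with its concave envelope in the spirit of Alvarez, Lasry and Lions [2], and we use the log-convexity of the derivative of the scale function [15]. The main new step is Proposition 4.5, which proves that $V$ is concave along $\mathcal M$.

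Section 2 describes the model, and Section 3 derives the deterministic problem and two consequences of log-convexity. Section 4 finds the optimal strategy. Section 5 concerns strategies that remain on $\mathcal M$, and Section 6 contains two examples.

## 2. Model

Let $S(t)=\sum_{i=1}^{N_t}U_i$ be a compound Poisson process with intensity $\lambda>0$ and claim distribution $G$. The uncontrolled surplus is
$$\overline X(t)=(x_1+c_1t-b_1S(t),\;x_2+c_2t-b_2S(t)),$$
where $b_i,c_i>0$, $b_1+b_2=1$ and $\overline x=(x_1,x_2)\in\mathbf R_+^2=[0,\infty)^2$.

A dividend strategy $\overline L=(L_1,L_2)$ has ruin time $\tau=\inf\{t:\overline X(t)-\overline L(t)\notin\mathbf R_+^2\}$. It is *admissible* if it is adapted, nondecreasing and left-continuous, starts at zero, and satisfies $\overline L(t+)\le\overline X(t)$ for $t<\tau$. Given $q>0$, put
$$V_{\overline L}(\overline x)=E_{\overline x}\int_{[0,\tau)}e^{-qt}\,d(L_1+L_2)(t),\qquad V=\sup_{\overline L}V_{\overline L}.$$
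The HJB equation of [6] is
$$\max\{\mathcal L(V),\,1-V_{x_1},\,1-V_{x_2}\}=0,\tag{2.1}$$
where
$$\mathcal L(V)=c_1V_{x_1}+c_2V_{x_2}-(q+\lambda)V+\lambda\int_0^{\frac{x_1}{b_1}\wedge\frac{x_2}{b_2}}V(x_1-b_1s,x_2-b_2s)\,dG(s).$$

We make two assumptions throughout.

* **(A1)** $c_1/b_1>c_2/b_2$.
* **(A2)** $G$ has a density $g$ which is positive and log-convex on $(0,\infty)$.

Under (A2), $g$ is continuous and nonincreasing, and $g(0):=g(0+)$ may be infinite. Examples are all mixtures of exponential densities, including Pareto (Lomax) densities, and gamma and Weibull densities with shape parameter at most one.

We work in the coordinates $x=x_1/b_1$, $y=x_2/b_2$. A claim $U$ then moves $(x,y)$ to $(x-U,y-U)$, and $\mathcal M$ is the diagonal. We write
$$p_i=c_i/b_i,\quad \delta=p_1-p_2>0,\quad c=c_1+c_2,\quad \beta=q+\lambda,$$
$$\overline G=1-G,\quad Q=q+\lambda\overline G,\quad \ell(x,y)=b_1x+b_2y,$$
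$$x_t=x+p_1t,\quad y_t=y+p_2t,\quad g*f(x)=\int_0^xf(s)g(x-s)\,ds.$$

**Definition 2.1.** Let $h_1,h_2:\mathbf R_+\to\mathbf R_+$ be continuous and nondecreasing, with $h_1$ Lipschitz of constant one. Under the *curve strategy* $(h_1,h_2)$, if the surplus is $(x,y)$ at time zero or just after a claim, then until the next claim it follows $(\xi^*_t,\eta^*_t)$, where $t$ is the elapsed time and
$$\eta^*_t=y_t-\max_{s\le t}\,(y_s-h_2(x_s))^+,\qquad \xi^*_t=x_t\wedge h_1(\eta^*_t).\tag{2.2}$$

For the curves found below, this means that each branch pays the least amount that keeps the surplus in $\{x\le h_1(y),\ y\le h_2(x)\}$.

## 3. Properties of the optimal value function

### 3.1. The problem between two claims

A *path from* $(x,y)$ is a right-continuous function $(\xi,\eta):\mathbf R_+\to\mathbf R_+^2$ such that $x_t-\xi_t$ and $y_t-\eta_t$ are nonnegative and nondecreasing. For a bounded continuous $F$, define
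$$k_F(x,y)=c-\beta\ell(x,y)+\lambda\int_0^{x\wedge y}(\ell+F)(x-s,y-s)g(s)\,ds,$$
$$\mathcal TF(x,y)=\max_{(\xi,\eta)}\int_0^\infty e^{-\beta t}k_F(\xi_t,\eta_t)\,dt.$$
The maximum is over paths from $(x,y)$. It is attained, by Helly's theorem and dominated convergence. The operator $\mathcal T$ contracts the supremum norm by the factor $\lambda/\beta$.

Recall that $f$ is *supermodular* if $f(P\vee P')+f(P\wedge P')\ge f(P)+f(P')$ for all points $P,P'$.

**Lemma 3.1.** *$\mathcal T$ has a unique bounded continuous fixed point $F$. It takes values in $[c/\beta,c/q]$, is nondecreasing in each variable, and satisfies $F(x,y)=F(x\wedge y,y)$. It is locally Lipschitz, with $F_x,F_y\le C(1+x+y)$. Both $F$ and $k:=k_F$ are supermodular, and*
$$k(x,y)=k(y,y)-b_1Q(y)(x-y)\qquad\text{for }x\ge y.\tag{3.1}$$

**Proof.** Consider the continuous, nondecreasing, supermodular functions with values in $[c/\beta,c/q]$ that satisfy $F(x,y)=F(x\wedge y,y)$. This class is closed under uniform limits, so it suffices to show that $\mathcal T$ preserves it and produces the Lipschitz bound.

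For $F$ in the class, $-\beta\ell\le k_F\le\beta c/q-q\ell$ and $k_F(0,0)=c$. Hence $c/\beta\le\mathcal TF\le c/q$. Monotonicity of $\mathcal TF$ is clear. Raising the first coordinate at full speed while holding the second fixed gives
$$\mathcal TF(x,y)\ge e^{-\beta h/p_1}\mathcal TF(x+h,y)-\beta\ell(x+h,y)h/p_1 .$$
This and its analogue in $y$ give the Lipschitz bound.

Formula (3.1) for $k_F$ is immediate. It shows that replacing a path by $(\xi\wedge\eta,\eta)$, which is a path from $(x\wedge y,y)$, does not lower its reward. So $\mathcal TF(x,y)=\mathcal TF(x\wedge y,y)$, as in [6, Corollary 4.2].

A nonnegative, nondecreasing, supermodular function on $\mathbf R_+^2$ remains supermodular when extended by zero to $\mathbf R^2$. Therefore $k_F$ is supermodular. The maximum and the minimum of paths from $P$ and $P'$ are paths from $P\vee P'$ and $P\wedge P'$, so $\mathcal TF$ is supermodular too. $\square$

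From now on $F$ is this fixed point, $v=\ell+F$ and $v_0=v(0,0)$.

Let $\tau_n$ be the time of the $n$th claim, with $\tau_0=0$. Given an admissible strategy, let $P_n$ be the surplus just after this claim. On $\{\tau_n<\tau\}$, the surplus after payments follows, until the next claim, a path $\pi^n$ from $P_n$ that is determined by the history up to $\tau_n$.

**Lemma 3.2.** *For every admissible $\overline L$,*
$$v(x,y)-V_{\overline L}(\overline x)=\sum_{n\ge0}E\Big[e^{-q\tau_n}1_{\{\tau_n<\tau\}}\Big(F(P_n)-\int_0^\infty e^{-\beta t}k(\pi^n_t)\,dt\Big)\Big].$$
*In particular $V_{\overline L}\le v$, with equality if and only if all these paths are almost surely optimal.*

**Proof.** Along a path $\pi$ from $P$, the dividends paid up to time $t$ total $\ell(P)+ct-\ell(\pi_t)$. Set $v=0$ after ruin. By integration by parts, the expected discounted dividends before the next claim, plus the expected discounted value of $v$ just after it, equal
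$$\ell(P)+\int_0^\infty e^{-\beta t}k(\pi_t)\,dt.$$
Apply this at each $\tau_n$ and sum. The remainder after $n$ terms is at most $E[e^{-q\tau_n}(\ell(x,y)+c\tau_n+c/q)]$, which tends to zero. $\square$

### 3.2. Consequences of log-convexity

**Lemma 3.3.** *Let $r,A\ge0$ and $B>0$, and let $f\ge0$ be bounded and measurable on $(0,r)$. Put*
$$\Lambda(x)=\lambda\int_0^rf(s)g(x-s)\,ds+Ag(x)-BQ(x).$$
*If $\Lambda(r)\le0$, then $\Lambda(x)<0$ for all $x>r$.*

**Proof.** The ratio $g(t+x-r)/g(t)$ is nondecreasing in $t$. Using this for $t\le r$, and integrating it against $g$ over $t\ge r$, we get
$$\frac{g(x-s)}{g(r-s)}\le\frac{g(x)}{g(r)}\le\frac{\overline G(x)}{\overline G(r)}<\frac{Q(x)}{Q(r)} .$$
The claim follows. $\square$

For $i=1,2$, let $W_i$ be the $q$-scale function of $p_it-S(t)$, that is, the solution of
$$p_iW_i'-\beta W_i+\lambda\,g*W_i=0,\qquad W_i(0)=1/p_i .$$
It belongs to $C^1[0,\infty)\cap C^2(0,\infty)$, and $W_i'>0$.

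We use the following result of Loeffen and Renaud [15, Theorem 1.2]: *if the Lévy measure of a spectrally negative Lévy process has a log-convex tail, then its $q$-scale function has a log-convex derivative.* Under (A2), $\overline G$ is log-convex, and hence so is $W_1'$. No moment condition is involved, since $\overline G$ is the limit of the log-convex tails $e^{-\varepsilon x}\overline G(x)$.

For a bounded function $\varphi$, write $\Psi\varphi=\lambda\,g*\varphi-b_2Q$. We call $\varphi$ *superharmonic* on an interval if, whenever $x<x_t$ both lie in it,
$$\varphi(x)\ge\int_0^te^{-\beta s}\Psi\varphi(x_s)\,ds+e^{-\beta t}\varphi(x_t).\tag{3.2}$$
This is the integrated form of $p_1\varphi'-\beta\varphi+\Psi\varphi\le0$.

**Lemma 3.4.** *Let $\varphi\ge0$ be bounded, superharmonic on $(0,r]$, and equal to a constant $\theta$ on $[r,\infty)$. If $\Psi\varphi(r)\le\beta\theta$, then $\Psi\varphi\le\beta\theta$ on $[r,\infty)$.*

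**Proof.** If $r=0$, then $\Psi\varphi\le\lambda\theta$. Let $r>0$, and put $W=W_1$, $f=b_2+\varphi$ and $\mathcal Af=p_1f'-\beta f+\lambda g*f$. We must show that $\mathcal Af\le0$ on $(r,\infty)$.

By (3.2), $\nu=-\mathcal Af$ is a finite nonnegative measure on $(0,r]$. Define
$$\widetilde f(x)=p_1f(0+)W(x)-\int_{(0,x\wedge r]}W(x-s)\,\nu(ds).$$
By uniqueness for linear Volterra equations, $\widetilde f=f$ almost everywhere on $(0,r)$ and at $r$. Moreover $\mathcal A\widetilde f=0$ on $(r,\infty)$. For $x>r$ we have $\widetilde f'=W'\rho$, where
$$\rho(x)=p_1f(0+)-\int_{(0,r]}\frac{W'(x-s)}{W'(x)}\,\nu(ds).$$
Since $W'$ is log-convex, $\rho$ is nondecreasing. Also $p_1W'(r)\rho(r)=\beta\theta-\Psi\varphi(r)\ge0$.

Regard $\rho$ as the distribution function of a nonnegative measure on $[r,\infty)$. As $f$ is constant there,
$$f(x)=\widetilde f(x)-\int_{[r,\infty)}\big(W(x)-W(x\wedge s)\big)\,d\rho(s)\qquad\text{a.e.}$$
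Hence, for $x>r$,
$$\mathcal Af(x)=\int_{[r,x)}\big(\lambda\,g*W(\cdot\wedge s)(x)-\beta W(s)\big)\,d\rho(s)\le0,$$
because $W$ is positive and increasing. $\square$

We can now settle the degenerate case.

**Proposition 3.5.** *If $\lambda cg(0)\le\beta^2$, then $V(\overline x)=x_1+x_2+c/\beta$, and $V$ solves (2.1). The unique optimal strategy pays both surpluses at once and then pays all incoming premiums.*

**Proof.** For the constant function $F=c/\beta$, the derivative of $k_F(y,y)$ is $\lambda(c/\beta)g(y)-Q(y)$. It is negative for $y>0$, by Lemma 3.3 with $r=0$. Also, $k_F$ is strictly decreasing in the larger of its two arguments. So $k_F$ attains its maximum $c$ only at the origin. Thus $c/\beta$ is the fixed point, and the only optimal path is identically zero. Apply Lemma 3.2, and note that $\mathcal L(V)=k_F-c\le0$. $\square$

## 4. Optimal strategy

In Sections 4 and 5 we assume that
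$$\lambda cg(0)>\beta^2.\tag{4.1}$$
Since $v_0\ge c/\beta$, this implies $\lambda v_0g(0)>\beta$.

### 4.1. Payments of the first branch

Call $z>0$ *regular* if $F$ is differentiable at almost every point of the line $y=x+z$. Almost every $z>0$ is regular. By dominated convergence, for regular $z$ and every $x>0$,
$$k_x(x,x+z)=\lambda\int_0^xF_x(s,s+z)g(x-s)\,ds+\lambda v(0,z)g(x)-b_1Q(x),\tag{4.2}$$
$$k_y(x,x+z)=\lambda\int_0^xF_y(s,s+z)g(x-s)\,ds-b_2Q(x).\tag{4.3}$$

The function $j=\lambda v_0g-b_1Q$ is positive near zero and negative near infinity. By Lemma 3.3 it has exactly one zero, which we call $y^\circ$.

**Proposition 4.1.** *Each function $k(\cdot,y)$ is strictly increasing up to a point $H(y)\in[0,y]$ and strictly decreasing afterwards. Put*
$$K(y)=k(H(y),y),\qquad\kappa(x,y)=k(x\wedge H(y),y),\qquad\Omega(y)=F(y,y).$$

*(a) Both $H(y)$ and $y-H(y)$ are nondecreasing.*

*(b) Every optimal path satisfies $\xi_t=x_t\wedge H(\eta_t)$, and*
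$$F(x,y)=\max_\eta\int_0^\infty e^{-\beta t}\kappa(x_t,\eta_t)\,dt.\tag{4.4}$$

*(c) If $x\ge H(y)$, then $\kappa(x_t,\eta_t)=K(\eta_t)$ along every path, $F(x,y)=\Omega(y)$, and $\Omega(y+\varepsilon)-F(x,y+\varepsilon)=o(\varepsilon)$ as $\varepsilon\downarrow0$.*

*(d) $H(y)=y$ if and only if $y\le y^\circ$.*

**Proof.** Suppose that $z$ is regular and $k_x(r,r+z)\le0$ for some $r>0$. We claim that
$$k_x(x,x+z')<0\qquad\text{for all }x>r\text{ and all regular }z'\le z.\tag{4.5}$$
Supermodularity gives $k_x(r,r+z')\le0$. Lemma 3.3 and (4.2) then give
$$k_x(x,x+z')<\lambda\int_r^xF_x(s,s+z')g(x-s)\,ds.\tag{4.6}$$
Fix $0<\alpha<q/p_1$. Let $m$ be the essential supremum of $e^{-\alpha x}F_x$ on $\mathcal S=\{x>r,\ y-x<z\}$, which is finite by Lemma 3.1. By (4.6) and (3.1), $k_x\le\lambda me^{\alpha x}$ almost everywhere on each horizontal line in $\mathcal S$.

For $(x,y)\in\mathcal S$, take an optimal path $(\xi,\eta)$ from $(x+h,y)$ and compare it with the path $(\xi_t\wedge x_t,\eta_t)$ from $(x,y)$. When they differ, they are joined by a horizontal segment of length at most $h$. This segment lies in $\mathcal S$, because $\eta_t-x_t\le y-x$. Therefore
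$$F(x+h,y)-F(x,y)\le\frac{\lambda m\,h\,e^{\alpha(x+h)}}{\beta-\alpha p_1}.$$
So $m\le\lambda m/(\beta-\alpha p_1)$, which forces $m=0$. Thus $F_x$ vanishes wherever it exists on the closure of $\mathcal S$, and (4.6) gives (4.5).

Fix $y$. For almost every $x<y$ the number $y-x$ is regular, and $k_x<0$ for $x>y$. By (4.5), once $k_x(\cdot,y)$ is nonpositive at one of these points, it is negative at all later ones. This defines $H(y)$, with $k_x>0$ at such points to its left and $k_x<0$ to its right.

(a) The unique maximizer $H$ is nondecreasing by supermodularity. Let $y<y'$ and $H(y)<x<y$, with $y-x$ regular. Then (4.5) gives $H(y')\le x+y'-y$, and we let $x\downarrow H(y)$. The case $H(y)=y$ is trivial.

(b) For any path, $k(\xi_t,\eta_t)\le\kappa(x_t,\eta_t)$, with equality only if $\xi_t=x_t\wedge H(\eta_t)$. This choice of $\xi$ is feasible, since by (a) the function $H(\eta_t)$ grows at rate at most $p_2<p_1$.

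(c) If $x\ge H(y)$, a path from $(x,y+\varepsilon)$ satisfies $H(\eta_t)-x_t\le\varepsilon-\delta t$. Taking $\varepsilon=0$ gives the first two assertions. For $\varepsilon>0$, the difference $K(\eta_t)-\kappa(x_t,\eta_t)$ vanishes for $t\ge\varepsilon/\delta$, and before that time it is uniformly $o(1)$. This gives the third.

(d) If $x<y\le y^\circ$, then (4.2) gives $k_x(x,y)\ge j(x)>0$, so $H(y)=y$.

Conversely, take $y=s+z$ in (4.4). Increasing $x$ beyond $s$ affects the integrand only for $t<z/\delta$. Hence $F_x(s,s+z)=O(z)$, locally uniformly in $s>0$. By (4.2), $k_x(x,x+z)\to j(x)$ as $z\downarrow0$ through regular values. So if $x>y^\circ$, then $H(x+z)\le x$ for small regular $z$. By (a), $H(y)<y$ for every $y>y^\circ$. $\square$

From now on we identify an optimal path with its second coordinate. The dynamic programming principle for (4.4) reads
$$F(x,y)\ge\int_0^te^{-\beta s}\kappa(x_s,\eta_s)\,ds+e^{-\beta t}F(x_t,\eta_t),\tag{4.7}$$
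with equality if $\eta$ is optimal. Constant paths show that $\beta F\ge\kappa$. Thus, along an optimal path, $F(x_t,\eta_t)$ is absolutely continuous and
$$\frac d{dt}F(x_t,\eta_t)=(\beta F-\kappa)(x_t,\eta_t)\ge0\quad\text{a.e.}\tag{4.8}$$
Since $\Omega(y)=F(x',y)$ for all $x'\ge y$, supermodularity also gives:
$$\Omega-F(x,\cdot)\ \text{ is nonnegative and nondecreasing.}\tag{4.9}$$

### 4.2. Concavity along $\mathcal M$

**Lemma 4.2.** *$F$ is Lipschitz, and $K\in C^1(0,\infty)$. For $0<y\le y^\circ$,*
$$K'(y)=\lambda\,g*\Omega'(y)+\lambda v_0g(y)-Q(y).\tag{4.10}$$
*The number $a=\min\{y:\beta\Omega(y)=K(y)\}$ lies in $(0,\infty)$, and*
$$p_2\Omega'=\beta\Omega-K\quad\text{on }[0,a].\tag{4.11}$$
*Moreover $\Omega'>0$ on $[0,a)$, and $\Omega'(a-)=\Omega''(a-)=K'(a)=0$.*

**Proof.** Since $K(y)\to-\infty$, the function $K$ has a global maximizer $\widehat y$. By Proposition 4.1(c), $\Omega=K(\widehat y)/\beta$ on $[\widehat y,\infty)$. Thus $a<\infty$. By (4.9) and Lemma 3.1, $F(x,y)=F(x\wedge\widehat y,y\wedge\widehat y)$, so $F$ is Lipschitz.

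For every $z\ge0$ and $x>0$,
$$\frac d{dx}k(x,x+z)=\lambda\int_0^x\Big(\frac d{ds}F(s,s+z)\Big)g(x-s)\,ds+\lambda v(0,z)g(x)-Q(x).\tag{4.12}$$
This is continuous in $(x,z)$, because the derivative inside the integral is bounded and weak-$*$ continuous in $z$. Now $K(y)=\max_zk(y-z,y)$, the maximizer $y-H(y)$ is continuous, and $H(y)>0$ for $y>0$. By the envelope theorem, $K'(y)$ is the value of (4.12) at the point $(H(y),y)$. This proves that $K\in C^1(0,\infty)$, and gives (4.10). By (4.1), $K'>0$ near zero, so $\beta\Omega(0)>K(0)$ and $a>0$.

Inequality (4.7) gives $p_2\Omega'\le\beta\Omega-K$ almost everywhere. Let $\eta$ be optimal from the origin. By (4.8), $\Omega(\eta_t)$ is strictly increasing until $\eta$ reaches $a$. So $\eta$ is increasing, and hence Lipschitz, until then. During this time
$$(\beta\Omega-K)(\eta_t)=\frac d{dt}\Omega(\eta_t)\le\frac{\dot\eta_t}{p_2}(\beta\Omega-K)(\eta_t).$$
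Therefore $\eta_t=p_2t$ until $a$ is reached, and (4.11) holds.

It follows that $\Omega'>0$ on $[0,a)$ and $\Omega'(a-)=0$, so $K'(a)=-p_2\Omega''(a-)\ge0$. If $K'(a)>0$, rising slightly above $a$ and staying there would give $\beta\Omega(a)>K(a)$. Hence $K'(a)=0$. $\square$

The next lemma excludes concave corners in the variable $y$.

**Lemma 4.3.** *Let $\eta$ be optimal from $(x,y)$, with $y>0$. Then*
$$I(t)=\int_t^\infty e^{-\beta(s-t)}\kappa_y(x_s,\eta_s)\,ds$$
*is well defined and locally Lipschitz, and*
$$\limsup_{\varepsilon\downarrow0}\frac{F(x,y)-F(x,y-\varepsilon)}\varepsilon\le I(0)\le\liminf_{\varepsilon\downarrow0}\frac{F(x,y+\varepsilon)-F(x,y)}\varepsilon .$$

**Proof.** By Proposition 4.1(c), $F(x,\cdot)$ has right derivative $\Omega'(0)>0$ at zero. So (4.8) gives $\Omega(\eta_t)\ge F(x,y)>\Omega(0)$, and $\eta$ stays away from zero. Away from $y=0$, formulas (4.3) and (4.12) give $|\kappa_y|\le C(1+y)$.

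The function $x_t-H(\eta_t)$ is strictly increasing. Where it is positive, $\kappa=K$ near $(x_t,\eta_t)$. Where it is negative, $\kappa=k$ near that point. In the latter case $\eta_t-x_t$ is regular for almost every $t$, since it decreases at rate at least $\delta$. Thus $\kappa_y(x_t,\eta_t)$ exists for almost every $t$.

Now use the paths $\eta\pm\varepsilon$ from $(x,y\pm\varepsilon)$ in (4.4), and apply dominated convergence. $\square$

**Lemma 4.4.** *Let $x_*,z_*\ge0$. Suppose that $\Omega$ is concave on $[0,x_*+z_*]$ and that $F(x_*,\cdot)=\Omega$ there. Then $F(x,\cdot)$ is concave on $[0,x+z_*]$ for every $x\le x_*$.*

**Proof.** Let $m$ be the maximum of
$$\alpha F(x,y')+(1-\alpha)F(x,y'')-F(x,\alpha y'+(1-\alpha)y'')$$
over $x\le x_*$, $y',y''\in[0,x+z_*]$ and $\alpha\in[0,1]$. Suppose that $m>0$, and take a maximizer with $y'<y''$. Then $x<x_*$.

The chord between $y'$ and $y''$ meets the concave envelope of $F(x,\cdot)$ at an interior point. So the line through this chord lies above $F(x,\cdot)$ on $[0,x+z_*]$. Its slope is positive, for otherwise $F(x,\cdot)$ would be constant on $[y',y'']$.

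Suppose first that $x\ge H(y')$. By Proposition 4.1(c), the line passes through $(y',\Omega(y'))$ with slope at least $\Omega'(y'+)$. Concavity of $\Omega$ gives $F(x,y'')\ge\Omega(y'')$. By (4.9), $F(x,\cdot)=\Omega$ on $[0,y'']$, which contradicts $m>0$.

Suppose now that $x<H(y')$. Let $\eta',\eta''$ be optimal from $(x,y')$ and $(x,y'')$. Since the slope is positive, equality in (4.7) at $t=0$ forces $\eta'_0=y'$ and $\eta''_0=y''$. Choose $T>0$ so small that $x_T\le x_*$ and $x_t<H(\eta'_t\wedge\eta''_t)$ on $[0,T]$. During this time $\kappa=k$ along both paths and along $\alpha\eta'+(1-\alpha)\eta''$.

By the definition of $k$, the concavity inequality for $k(x_t,\cdot)$ on $[x_t,x_t+z_*]$ fails by at most $\lambda m$. Applying (4.7) to the three paths, we obtain
$$m\le\frac\lambda\beta(1-e^{-\beta T})m+e^{-\beta T}m<m,$$
a contradiction. $\square$

**Proposition 4.5.** *$\Omega''<0$ on $(0,a)$, and $\Omega$ is constant on $[a,\infty)$. For $y>a$ we have $K'(y)\le0$, with strict inequality if $H(y)>H(a)$.*

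**Proof.** Define
$$y_*=\inf\{y\in(0,a]:\Omega''(y-)\ge0\},\quad x_*=H(y_*),\quad z_*=y_*-x_*,$$
and let $\theta\ge0$ be the value of $\Omega'$ at $y_*$ given by (4.11). Differentiating (4.11) shows that
$$K'(y_*)\le\beta\theta,\tag{4.13}$$
where the left side is a right limit if $y_*=0$. Our aim is to extend this inequality to all $y>y_*$.

By Lemma 4.4, $F$ is concave in $y$ on $\Delta=\{x\le x_*,\ y\le x+z_*\}$. Its left derivative $\partial_y^-F$ is upper semicontinuous on $\Delta\cap\{y>0\}$, being an infimum of difference quotients. By Lemma 4.3, $F_y$ exists at the points of $\Delta$ with $0<y<x+z_*$, and by concavity it is continuous there.

For $0<x\le x_*$ and $0\le z\le z_*$, put $\varphi_z(x)=\partial_y^-F(x,x+z)$. Let $\varphi=\varphi_{z_*}$ on $(0,x_*]$ and $\varphi=\theta$ on $[x_*,\infty)$. The two definitions agree at $x_*$.

*Step 1: $\varphi$ is superharmonic on $(0,x_*]$, and $\Psi\varphi\le\beta\theta$ on $[x_*,\infty)$.*

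This is trivial if $x_*=0$, so let $x_*>0$. Put $\Gamma(z)=\min\{x\ge0:x\ge H(x+z)\}$. This function is nondecreasing and left-continuous, and $\Gamma(z_*)\le x_*$.

For positive $x\in[\Gamma(z_*),x_*]$ and $y=x+z_*$, we have $x=H(y)$ and $\varphi(x)=\Omega'(y)$. Also $k(x,y+\varepsilon)-k(x,y)\le K(y+\varepsilon)-K(y)$. Divide by $\varepsilon$, and apply Lemma 4.3 and Fatou's lemma to the integral in $k$. This gives
$$\Psi\varphi(x)\le K'(y).\tag{4.14}$$
Since $\Omega''(y)\le0$,
$$p_1\varphi'(x)\le p_2\Omega''(y)=\beta\Omega'(y)-K'(y)\le\beta\varphi(x)-\Psi\varphi(x).$$
So $\varphi$ is superharmonic on this interval. If $z_*=0$, the interval is all of $(0,x_*]$.

Next let $0<z<z_*$, $0<x<\Gamma(z)$ and $y=x+z$, and let $\eta$ be optimal from $(x,y)$. Then $x<H(\eta_0)$. Otherwise $\eta_0<y$ and $F(x,\cdot)$ would be constant on $[\eta_0,y]$, whereas its right derivative at $\eta_0$ would be $\Omega'(\eta_0)>0$.

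So $x_s<H(\eta_s)$ on some interval $[0,t]$. Use $\eta+\varepsilon$ in (4.7) and let $\varepsilon\downarrow0$. Since $\eta_s-x_s\le z$, concavity gives
$$\varphi_z(x)\ge\int_0^te^{-\beta s}k_y(x_s,\eta_s)\,ds+e^{-\beta t}F_y(x_t,\eta_t)\ge\int_0^te^{-\beta s}\Psi\varphi_z(x_s)\,ds+e^{-\beta t}\varphi_z(x_t).$$
This holds for all small $t$, and $\varphi_z$ is continuous. Hence $\varphi_z$ is superharmonic on $(0,\Gamma(z)]$.

As $z\uparrow z_*$, we have $\varphi_z\downarrow\varphi$ and $\varphi_z(\Gamma(z))=\Omega'(\Gamma(z)+z)\to\varphi(\Gamma(z_*))$. So $\varphi$ is superharmonic on $(0,\Gamma(z_*)]$, and therefore on $(0,x_*]$. By (4.13) and (4.14), $\Psi\varphi(x_*)\le\beta\theta$. Lemma 3.4 completes this step.

*Step 2: a bound for $K'$.*

Let $\mathcal E=\{y>y_*\}\cup\{y-x>z_*\}$, and put
$$\gamma=\operatorname*{ess\,sup}_{\mathcal E}\,(F_y(x,y)-\varphi(x))^+<\infty .$$
Taking $x$ large shows that $\Omega'\le\theta+\gamma$ almost everywhere on $(y_*,\infty)$. We claim that
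$$K'(y)\le\beta\theta+\lambda\gamma\qquad\text{for }y>y_*.\tag{4.15}$$

If $H(y)=y$, rewrite (4.10) as
$$K'(y)-\beta\theta=\lambda\,g*(\Omega'-\theta)(y)+\lambda v_0g(y)-(1+\theta)Q(y).$$
The part of the convolution term over $(y_*,y)$ is at most $\lambda\gamma$. The sum of the remaining terms is negative, by (4.13) and Lemma 3.3 with $r=y_*$ and $f=\Omega'-\theta\ge0$. So (4.15) holds strictly.

Otherwise, put $x=H(y)\ge x_*$ and $z=y-x>0$, and note that $z\ge z_*$. For almost every $s\in(0,x)$, the upper left derivative of $F(s,\cdot)$ at $s+z$ is at most $\varphi(s)+\gamma$. Indeed, either $(s,s+z)$ lies in the open set $\mathcal E$, or $z=z_*$ and $s\le x_*$. Since $K(y)-K(y-\varepsilon)\le k(x,y)-k(x,y-\varepsilon)$, Fatou's lemma gives
$$K'(y)\le\Psi\varphi(H(y))+\lambda\gamma.\tag{4.16}$$
Step 1 now yields (4.15).

*Step 3: $\gamma=0$.*

Let $\eta$ be optimal from $(x,y+\varepsilon)$. The function $\chi_t=(\eta_t-y_t)^+$ is nonincreasing and at most $\varepsilon$. Comparing $\eta$ with the path $\eta_t\wedge y_t$ from $(x,y)$ gives, for every $T$,
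$$\begin{aligned}F(x,y+\varepsilon)-F(x,y)\le{}&\int_0^Te^{-\beta t}\big[\kappa(x_t,y_t+\chi_t)-\kappa(x_t,y_t)\big]dt\\&+e^{-\beta T}\big[F(x_T,y_T+\chi_T)-F(x_T,y_T)\big].\end{aligned}\tag{4.17}$$
Take $x$ large, let $T\to\infty$ and use (4.15). We obtain
$$\Omega'\le\theta+\lambda\gamma/\beta\quad\text{a.e. on }(y_*,\infty).\tag{4.18}$$
By (4.9), it follows that $F_y\le\varphi+\lambda\gamma/\beta$ almost everywhere on $\mathcal E\cap\{x\ge x_*\}$.

Now take $(x,y)\in\mathcal E$ with $0<x<x_*$, so that $y-x>z_*$. Let $T$ be the first time at which $x_t=x_*$ or $y_t-x_t=z_*$. For $t<T$, Proposition 4.1(a) gives $x_t<H(y_t)$. So by (4.3), the first bracket in (4.17) is at most $\chi_t(\Psi\varphi(x_t)+\lambda\gamma)$. Writing $\chi_t=\int_0^\varepsilon1_{\{\chi_t>u\}}du$, and using (3.2) and $\varphi\ge0$, we get
$$\int_0^Te^{-\beta t}\chi_t\Psi\varphi(x_t)\,dt+e^{-\beta T}\chi_T\varphi(x_T)\le\varepsilon\varphi(x).$$

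If $x_T=x_*$, the second bracket in (4.17) is at most $\chi_T(\varphi(x_T)+\lambda\gamma/\beta)$, by (4.9) and (4.18). The right side of (4.17) is then at most $\varepsilon(\varphi(x)+\lambda\gamma/\beta)$.

If $x_T<x_*$, apply (4.17) with $T+\sigma$ in place of $T$, where $\sigma>0$ is small and $\varepsilon<\delta\sigma$. The additional integral is $O(\varepsilon\sigma)$. The terminal segment now lies in $\Delta$. By concavity and upper semicontinuity, the second bracket is at most
$$\chi_T\,\partial_y^-F(x_{T+\sigma},y_{T+\sigma})\le\chi_T(\varphi(x_T)+o(1))\qquad(\sigma\downarrow0).$$
Divide by $\varepsilon$, let $\varepsilon\downarrow0$, and then let $\sigma\downarrow0$.

In both cases $F_y(x,y)\le\varphi(x)+\lambda\gamma/\beta$ wherever the derivative exists. Hence $\gamma\le\lambda\gamma/\beta$, and $\gamma=0$.

*Step 4: conclusion.*

Put $T=(a-y_*)/p_2$. From $p_2\Omega''=\beta\Omega'-K'$, $\Omega'(a-)=0$ and (4.15),
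$$\theta=\int_0^Te^{-\beta t}K'(y_*+p_2t)\,dt\le(1-e^{-\beta T})\theta .$$
So $\theta=0$, that is, $y_*=a$. By (4.18) and (4.15), $\Omega$ is constant and $K'\le0$ beyond $a$. If $H(y)=y>a$, strictness was shown in Step 2. If $H(a)<H(y)<y$, it follows from (4.16) and Lemma 3.3 with $r=H(a)$, $f=\varphi$, $A=0$ and $B=b_2$. $\square$

### 4.3. Payments of the second branch

The function $\Omega$ is now known to be concave on $\mathbf R_+$, and $F(x_*,\cdot)=\Omega$ for all $x_*\ge a$. By Lemmas 4.3 and 4.4, every $F(x,\cdot)$ is concave and differentiable. Hence $F_y$ is continuous on $\mathbf R_+^2$; at $y=0$ we use $F_y(x,y)\le\Omega'(0)=F_y(x,0)$. In particular, (4.3) holds for all $z>0$.

Define
$$a_1=H(a),\quad a_2=a,\qquad h_1(y)=H(y\wedge a),\qquad h_2(x)=\min\{y:F_y(x,y)=0\}.$$
Then $0<h_2\le a$, and $h_2$ is nondecreasing by supermodularity. Since $F_y(x,y)=\Omega'(y)$ for $x\ge H(y)$,
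$$h_2(x)=a\ \text{ for }x\ge a_1,\qquad H(h_2(x))>x\ \text{ for }x<a_1.\tag{4.19}$$

**Lemma 4.6.** *(a) Let $\eta$ be optimal from $(x,y)$ with $y>0$, and let $D_t=y_t-\eta_t$, $D_{0-}=0$. Then $F_y(x_t,\eta_t)=I(t)$, and $dD$ is carried by the closed set $\{t:I(t)=0\}=\{t:\eta_t\ge h_2(x_t)\}$.*

*(b) $F_y(x,\cdot)$ is strictly decreasing on $[0,h_2(x)]$.*

*(c) $h_2$ is continuous.*

*(d) $F\in C^1(\mathbf R_+^2)$, and $p_1F_x+p_2F_y-\beta F=-\kappa(x,y\wedge h_2(x))$.*

*(e) $\kappa(x,y)<\kappa(x,h_2(x))$ for $y>h_2(x)$.*

**Proof.** (a) The identity is Lemma 4.3 applied to the tail of $\eta$. For $0<\varepsilon<1$, the function $\eta_t+\varepsilon D_{t\wedge T}$ is also a path. Optimality and Fubini's theorem give
$$0\ge\int_0^\infty e^{-\beta t}\kappa_y(x_t,\eta_t)D_{t\wedge T}\,dt=\int_{[0,T]}e^{-\beta s}I(s)\,dD_s .$$
As $I\ge0$ and $T$ is arbitrary, (a) follows. In particular, as long as $y_s<h_2(x_s)$ on $[0,t]$,
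$$F_y(x,y)=\int_0^te^{-\beta s}\kappa_y(x_s,y_s)\,ds+e^{-\beta t}F_y(x_t,y_t).\tag{4.20}$$

(b) Fix $d>0$, and let $Z=\{(x,y):F_y(x,y)=F_y(x,y+d)\}$. Suppose that $F_y$ is positive somewhere on $Z$. At any such point $y<a$. Also $x<H(y)$, since otherwise
$$F_y(x,y)=\Omega'(y)>\Omega'(y+d)\ge F_y(x,y+d).$$
So $F_y$ attains a maximum $m>0$ on $Z$, at some $(x,y)$ with $x<H(y)$.

Subtract the identities (4.20) at $y$ and $y+d$. Both $k_y$ and $F_y$ are nonincreasing in $y$. Hence, for small $t$, we have $(x_t,y_t)\in Z$ and $k_y(x_t,y_t)=k_y(x_t,y_t+d)$. By (4.3), all the points $(x_t-s,y_t-s)$ with $0\le s\le x_t$ then lie in $Z$. Thus $k_y(x_t,y_t)\le\lambda m<\beta m$, and (4.20) gives $m<m$.

(c) Left continuity follows from the continuity of $F_y$. Suppose that $h_2(x)<y'<y''<h_2(x+)$. By (4.19), $x<H(y')$. Letting the starting point decrease to $x$, we see that (4.20) holds at $(x,y')$ and $(x,y'')$ for small $t$, with $\kappa=k$. Both left sides vanish. By (b), the right side at $y'$ is strictly larger than at $y''$, a contradiction.

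(d) For $y=0$, we have $F_x=0$ and the identity is (4.11). Let $y>0$ and $\bar y=y\wedge h_2(x)$, and let $\eta$ be optimal from $(x,\bar y)$. By (a), $\eta_0=\bar y$. By (4.8),
$$F(x_t,\eta_t)-F(x,y)=t\,(\beta F-\kappa)(x,\bar y)+o(t).$$
We check that $F(x_t,\eta_t)-F(x_t,y)=p_2tF_y(x,y)+o(t)$. If $y<h_2(x)$, this holds because $\eta_t=y_t$ for small $t$.

If $y\ge h_2(x)$, then $F_y(x,y)=I(0)=0$, and we must show that the difference is $o(t)$. When $\eta_t>y$, it lies between $0$ and $p_2tF_y(x_t,y)=o(t)$. When $\eta_t\le y$, concavity bounds its absolute value by $I(t)(h_2(x_t)-\eta_t)^+$. This is $o(t)$, since $I(t)=O(t)$ and $h_2$ is continuous.

So the right derivative of $F$ in $x$ exists everywhere and satisfies the stated identity. It is therefore continuous, and $F\in C^1$.

(e) Inequality (4.7) gives $p_1F_x+p_2F_y-\beta F+\kappa\le0$. With (d), this gives $\kappa(x,y)\le\kappa(x,h_2(x))$.

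Let $x\le a_1$. On $[h_2(x),\infty)$ the function $\kappa(x,\cdot)=k(x,\cdot)$ is concave, so equality would force $k_y(x,\cdot)=0$ on an interval. But if $k_y(x,y)=0$, then $F_y>0$ on part of the segment in (4.3). By (b), $k_y(x,y')<0$ for all $y'>y$. So the inequality is strict.

Let $x>a_1$. Then $\kappa(x,y)\le K(y)$ and $\kappa(x,h_2(x))=K(a)$. If $H(y)>a_1$, Proposition 4.5 gives $K(y)<K(a)$. If $H(y)=a_1$, then $K(y)=\kappa(a_1,y)<K(a)$ by the previous case. $\square$

### 4.4. The curve strategy is optimal

**Theorem 4.7.** *Assume (A1), (A2) and $\lambda(c_1+c_2)g(0)>(q+\lambda)^2$. Write $x=x_1/b_1$ and $y=x_2/b_2$.*

*(i) The functions $h_1,h_2$ are continuous and nondecreasing, and $y-h_1(y)$ is nonnegative and nondecreasing. The curves $x=h_1(y)$ and $y=h_2(x)$ meet only at $(a_1,a_2)$, where $0<a_1\le a_2$. The first curve coincides with $\mathcal M$ exactly for $y\le y^\circ\wedge a_2$.*

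*(ii) For every initial surplus, the curve strategy $(h_1,h_2)$ is optimal. Every optimal strategy agrees with it almost surely until ruin.*

*(iii) $V$ belongs to $C^1(\mathbf R_+^2)$, is supermodular, and is concave in $x_2$ and along $\mathcal M$. It satisfies (2.1) at every point, and*
$$V_{x_1}=1\iff x\ge h_1(y),\qquad V_{x_2}=1\iff y\ge h_2(x),$$
$$\mathcal L(V)=0\iff x\le h_1(y)\ \text{ and }\ y\le h_2(x).$$

**Proof.** Part (i) follows from Proposition 4.1, Lemma 4.6(c) and (4.19).

(ii) Let $\eta$ be optimal from $(x,y)$ with $y>0$. Suppose that $\eta_t>h_2(x_t)$ at some time. Then this holds on an interval, on which $F(x_t,\eta_t)=F(x_t,a)$. Differentiating, and using (4.8) and Lemma 4.6(d), we get $\kappa(x_t,\eta_t)=\kappa(x_t,h_2(x_t))$ almost everywhere there. This contradicts Lemma 4.6(e). Hence
$$D_t\ge\max_{s\le t}(y_s-h_2(x_s))^+ .$$
Conversely, if $D_t>0$, let $s$ be the last point of the support of $dD$ in $[0,t]$. Lemma 4.6(a) gives $D_t=D_s\le y_s-h_2(x_s)$. Thus $\eta=\eta^*$.

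If $y=0$, the proof of Lemma 4.2 shows that $\eta_t=p_2t$ for small $t$, and the same conclusion follows. By Proposition 4.1(b), (2.2) is the only optimal path. It depends continuously on $(x,y)$, so the curve strategy is admissible. Lemma 3.2 now gives $V=v$ and proves (ii).

(iii) Regularity, supermodularity and concavity have been proved for $F$. By Lemma 4.6(d),
$$\mathcal L(V)=p_1F_x+p_2F_y-\beta F+k=k(x,y)-\kappa(x,y\wedge h_2(x)).$$
By Proposition 4.1 and Lemma 4.6(e), this is zero on the stated set and negative elsewhere.

Next, $V_{x_1}=1+F_x/b_1$ and $V_{x_2}=1+F_y/b_2$. The zeros of $F_y$ are given by the definition of $h_2$. For $x\ge h_1(y)$ we have $F=\Omega(y)$, so $F_x=0$. For $x<h_1(y)$, (4.19) gives $x_s<H(\eta_s^*)$ on some interval $[0,t]$. Using $\eta^*$ from $(x+\varepsilon,y)$ in (4.4) gives
$$F_x(x,y)\ge\int_0^te^{-\beta s}k_x(x_s,\eta^*_s)\,ds>0 .$$
The three sets in (iii) cover the quadrant, so (2.1) holds. $\square$

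**Remark 4.8.** In the notation of [6], the set $\mathcal A_0^*$, where both branches pay exactly their premiums, consists of the corner alone. Once the surplus reaches the first curve below the corner, it follows this curve until it reaches the corner or a claim arrives. Meanwhile the second branch pays nothing and the first pays at rate $c_1-b_1p_2h_1'(y)$. This is the motion observed numerically in [6, Section 6.1].

Without (A1), $V$ need not be differentiable [6, Section 4.3]. Without (A2), the computations in [6, Sections 6.2 and 6.3] show two points in $\mathcal A_0^*$.

## 5. Optimality of $\mathcal M$-strategies

For an initial surplus on $\mathcal M$, let $\widetilde V$ be the supremum of $V_{\overline L}$ over the strategies that remain on $\mathcal M$ until ruin. As observed in [6], this is a one-dimensional problem with a reward for survival, of the type studied by Thonhauser and Albrecher [17]. It is shown in [6, Section 4.4] that, apart from a degenerate case, moving to $\mathcal M$ and staying there cannot be optimal from every point of the quadrant. We now decide when it is optimal from the points of $\mathcal M$ itself. Put
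$$R(s)=\frac{1+b_1\delta W_2(s)}{p_2W_2'(s)}.$$

**Theorem 5.1.** *Under the assumptions of Theorem 4.7, the following are equivalent.*

*(i) $V=\widetilde V$ on $\mathcal M$.*

*(ii) The corner lies on $\mathcal M$, that is, $a_1=a_2$.*

*(iii) There is $s>0$ with $R'(s)=0$ and $\lambda R(s)g(s)\ge b_1(q+\lambda\overline G(s))$.*

*In this case $a=a_2$ is the smallest positive zero of $R'$, and for $x\ge y$,*
$$V(b_1x,b_2y)=b_1(x-y)+(y-a)^++p_2R(a)W_2(y\wedge a)-b_1\delta\int_0^{y\wedge a}W_2(s)\,ds .$$

**Proof.** If $a_1=a_2$, the curve strategy never leaves $\mathcal M$. If $a_1<a_2$, the unique optimal path from the origin leaves $\mathcal M$. By Helly's theorem there is a best path among those that stay on $\mathcal M$, and its reward is strictly less than $F(0,0)$. The term $n=0$ in Lemma 3.2 then gives $\widetilde V(0,0)<V(0,0)$. So (i) and (ii) are equivalent.

The function $w_u(y)=up_2W_2(y)-b_1\delta\int_0^yW_2$ is the unique solution of
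$$p_2w'-\beta w+\lambda\,g*w+b_1\delta=0,\qquad w(0)=u.$$
By (4.11), $v(y,y)=w_{v_0}(y)$ for $y\le a\wedge y^\circ$. The number $R(s)$ is the value of $u$ for which $w_u'(s)=1$. Differentiating this relation shows that $R'(s)=0$ if and only if $w_{R(s)}''(s)=0$. By Dynkin's formula, $R(s)$ is also the value at the origin of the strategy that remains on $\mathcal M$ with a barrier at $s$. Hence $R(s)\le v_0$.

Assume (ii), that is, $a\le y^\circ$. Lemma 4.2 gives $w_{v_0}'(a)=1$ and $w_{v_0}''(a)=0$. So $v_0=R(a)$ and $R'(a)=0$, and $j(a)\ge0$ is the inequality in (iii). The formula for $V$ follows.

Now let $s\le y^\circ$ be a positive zero of $R'$. Then $p_2R(s)W_2''(s)=b_1\delta W_2'(s)>0$, so
$$w_{v_0}''(s)=(v_0-R(s))p_2W_2''(s)\ge0 .$$
By Proposition 4.5, $s\ge a$. Under (ii), this shows that $a$ is the smallest positive zero of $R'$.

Finally, if $s$ satisfies (iii), then $j(s)\ge0$ because $v_0\ge R(s)$. So $s\le y^\circ$, and the previous paragraph gives $a\le s\le y^\circ$. This is (ii). $\square$

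## 6. Numerical examples

Let $g(x)=\mu e^{-\mu x}$, with $\lambda\mu c>\beta^2$. The equations $j(y^\circ)=0$, $K'(a)=0$ and $\beta\Omega(a)=K(a)$ give
$$y^\circ=\frac1\mu\log\frac{\lambda(\mu V(0,0)-b_1)}{b_1q},\qquad V(b_1a_1,b_2a_2)=\frac{c-\beta/\mu}{q}.$$
Let $r_-<0<r_+$ be the roots of $p_2r^2+(p_2\mu-\beta)r-q\mu=0$. Then $W_2=E_+-E_-$, where
$$E_\pm(s)=\frac{(\mu+r_\pm)e^{r_\pm s}}{p_2(r_+-r_-)}>0 .$$
The equation $R'(s)=0$ becomes
$$\frac{r_+^2}{E_-(s)}-\frac{r_-^2}{E_+(s)}=b_1\delta(r_+-r_-)^2 .$$
Its left side is strictly increasing, so there is at most one root to test.

### 6.1. Example 1

Take the parameters of [6, Section 6.1]: $b_1=b_2=0.5$, $c_1=2$, $c_2=1$, $\lambda=1$, $\mu=0.6$ and $q=0.05$. The root is $s\approx12.15$, with $R(s)\approx6.40$. Then $\lambda R(s)g(s)\approx0.0026$ is smaller than $b_1Q(s)\approx0.0253$, so the corner lies strictly above $\mathcal M$. This agrees with the approximation $(x_1,x_2)=(5.4,6.36)$ found in [6].

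The value at the corner is exactly $25$. Since $V(0,0)\ge R(s)$, the first curve follows $\mathcal M$ at least up to $x_1=x_2=4$.

### 6.2. Example 2

Keep the same parameters but take $q=0.25$. Now $s\approx1.17$ and $R(s)\approx2.48$, and $\lambda R(s)g(s)\approx0.74$ exceeds $b_1Q(s)\approx0.37$. The corner lies on $\mathcal M$, at $x_1=x_2\approx0.58$, and $V(0,0)\approx2.48$. Here an optimally controlled surplus that starts on $\mathcal M$ never leaves it, although $c_1/b_1>c_2/b_2$.
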